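# Worst-Case Regret of 360-Degree Video Streaming under I.I.D. Capacities: Deterministic Versus Random Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**—In 360-degree video streaming, the playback buffer absorbs fluctuations of the downloading capacity, but it also delays the feedback on the user's field of view (FoV). Tang and Wong obtained $O(\sqrt I)$ regret over $I$ segments for a relaxed objective, under a condition that restricts this delay and the variation of the input. We determine what can be guaranteed for the unrelaxed quality of experience (QoE) when the player controls the delay through its buffer. We assume bounded i.i.d. per-segment capacities, a convex decision set, and worst-case FoVs that may depend on the capacities so far but not on the player's private randomness. The benchmark is the best schedule of sustainable bitrates with at most $P$ constant pieces. For known $I$ and $P$ with $I/P$ large, the optimal expected regret is $\Theta(P^{1/3}I^{2/3})$ for deterministic players and $\Theta(\sqrt{PI\log(I/P)})$ for randomized players. The lower bounds hold on one instance with four tiles. The upper bounds hold on every instance, with instance-dependent constants. The optimal randomized player draws a secret buffer size once, and thereby reproduces exactly the per-segment decision distributions of a learner with minimal delay.

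**Index Terms**—Adaptive 360-degree video streaming, delayed feedback, minimax regret, buffer control, randomized algorithms.

## 1 Introduction

### 1.1 Background and Motivation

A viewport adaptive player selects a bitrate for every tile of a segment before it knows where the user will look. It learns the FoV only after the segment has been played. A player holding $B$ segments in its buffer therefore learns with a delay of about $B$ decisions.

Tang and Wong [1] identified this delay as the obstacle to applying online gradient descent, and designed the deterministic OBS360 algorithm to handle it. With a tuned stepsize, their Theorem 1 gives $O(\sqrt I)$ regret against the per-segment optima. Two features limit this guarantee. First, the per-segment objective replaces the rebuffering loss by a linear function, so the buffer level does not affect the preferred bitrates. Second, their Condition 1 assumes bounds on the number of decisions made without new feedback and on the movement of the optima.

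Under the original QoE, the delay is itself a decision. A small buffer gives fresh feedback and frequent rebuffering, while a large buffer gives the opposite. We ask whether the $\sqrt I$ rate can be extended to this setting, even against the modest benchmark of one fixed bitrate vector.

### 1.2 Related Work

Almquist *et al.* in [2] characterized the conflict between prefetching and FoV prediction using measurements and an optimization model. Spiteri *et al.* in [3] proposed BOLA, whose optimality gap per unit time is inversely proportional to the buffer size. Zeynali *et al.* in [4] extended this guarantee to 360-degree video and noted that it requires a long playback delay. Their viewing probabilities are given as input, so the delay has no learning cost. Karagkioules *et al.* in [5] applied online convex optimization to conventional video with time-averaged buffer constraints.

Weinberger and Ordentlich in [6] showed that a fixed delay $d$ leads to regret of order $\sqrt{dI}$. Quanrud and Khashabi in [7] treated arbitrary delays. Wan *et al.* in [8] obtained the tight worst-case dynamic regret $\sqrt{dI(1+\text{path length})}$ for maximum delay $d$, and Qiu *et al.* in [9] gave parameter-free bounds. In these works, the environment sets the delays. Van der Hoeven and Cesa-Bianchi in [10] let the delay depend on the arm, and Ryabchenko *et al.* in [11] let the learner choose which pending observations to track. In neither model does the learner pay to shorten its delay.

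Balancing the buffer cost $I/B$ of [3], [4] against the delay cost $\sqrt{BI}$ suggests the rate $I^{2/3}$. This calculation does not give a lower bound. The hard inputs for delay $B$ repeat each outcome $B$ times, and a player that drains its buffer can profit from the repetitions. We show that the suggested rate is correct for deterministic players and wrong by a polynomial factor for randomized players. To our knowledge, neither fact was known.

### 1.3 Solution Approach and Contributions

We keep the QoE and the buffer update of [1]. All results concern expected regret under bounded i.i.d. per-segment capacities. The FoVs may depend on the capacities so far, but not on the player's random seed. The benchmark has at most $P$ constant pieces, each sustainable at the mean download time. Our contributions are as follows.

- *Deterministic Lower Bound:* On a four-tile instance and for large $I/P$, every deterministic algorithm has worst-case regret $\Omega(P^{1/3}I^{2/3})$, however it varies its buffer.
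- *Randomized Lower Bound:* On the same instance, every algorithm has worst-case regret $\Omega(\sqrt{PI\log(I/P)})$. Hence, $O(\sqrt I)$ is impossible even for $P=1$. The proof treats each quantile of the random buffer as a separate player, which lets us add the costs of logarithmically many buffer scales.
- *Matching Algorithms:* Given $I$ and $P$, both rates are achieved on every instance, with instance-dependent constants. The deterministic algorithm uses continuous bitrates, as does the analysis in [1]. The randomized algorithm needs only the discrete bitrates.

Our objective and benchmark differ from those in Theorem 1 of [1], and our inputs need not satisfy its Condition 1. The lower bounds therefore limit the extensions of that theorem and do not contradict it.

Section 2 gives the model. Section 3 presents the algorithms, and Section 4 proves the lower bounds. Section 5 concludes.

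## 2 System Model

### 2.1 Model Setting

#### 2.1.1 Video Model

The video has $I$ segments of unit playback length, each with $K$ tiles. The bitrate set $\mathcal R$ is finite and positive, with minimum $R_1$ and maximum $R_{\max}$. An algorithm may select any vector in $\mathcal X=[R_1,R_{\max}]^K$. The size of $r\in\mathcal X$ is $s(r)=\sum_k r_k$.

#### 2.1.2 User Model

As in [5] and in the per-segment problem of [1], segment $i$ is downloaded at a capacity $\bar d_i$ attached to that segment. We assume that the values $z_i=1/\bar d_i$ are i.i.d. in $(0,z_{\max}]$, with mean $\bar z$ satisfying $\bar zKR_1\le1$.

The FoV of segment $i$ is a nonzero vector $\omega_i\in[0,1]^K$, and the viewing bitrate is $\mu_i(r)=\langle\omega_i,r\rangle$. A *user* is a rule that determines $\omega_i$ from $z_1,\dots,z_i$ and a random seed $W$. This includes every fixed FoV trace. The algorithm has its own seed $U$. The variables $U$, $W$, and $z=(z_i)_i$ are independent. The rule may be chosen with knowledge of the algorithm.

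### 2.2 Problem Formulation

#### 2.2.1 Decision Variables and Buffer Update

For segment $i$, the player selects $r_i\in\mathcal X$ and then learns $z_i$. It may prolong the download by a waiting time $w_i\in[0,I]$, as the capacity inequality in [1] permits. Longer waits would only add rebuffering. The download takes $\delta_i=z_is(r_i)+w_i$. Starting from $b_0=1$, the rebuffering time and the buffer occupancy are

$$\sigma_i=[\delta_i-b_{i-1}]^+,\qquad b_i=[b_{i-1}-\delta_i]^++1=b_{i-1}-\delta_i+\sigma_i+1. \tag{1}$$

#### 2.2.2 Feedback

The FoV $\omega_j$ is revealed when segment $j$ finishes playing. When download $i$ ends, the number of revealed FoVs is

$$v_i=\max\{0,\lfloor i-b_i\rfloor\},$$

which is nondecreasing in $i$. An online algorithm uses only $U$ and the information revealed so far, including when it decides to stop waiting. We use two consequences.

- **(F1)** The pair $(r_i,b_{i-1})$ is determined by $(U,W,z_1,\dots,z_{i-1})$. In particular, it is independent of $z_i$.
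- **(F2)** For $1\le j\le i$, whether $v_{i-1}\ge j$ is determined by $(U,z_1,\dots,z_{i-1},\omega_1,\dots,\omega_{j-1})$. If $v_{i-1}<j$, these variables also determine $r_i$.

#### 2.2.3 User's QoE

Let $u$ be nondecreasing, concave, and Lipschitz on $[0,\infty)$. Following [1], the QoE is

$$Q=\sum_{i}\Big(u(\mu_i(r_i))-l^{\rm RB}\sigma_i-l^{\rm A}A_i(r_i)\Big)-l^{\rm E}\sum_{i\ge2}[\mu_{i-1}(r_{i-1})-\mu_i(r_i)]^+ .$$

The coefficients are nonnegative, and the intra-segment degradation is

$$A_i(r)=\sum_k\omega_{i,k}\big[\mu_i(r)/\|\omega_i\|_1-r_k\big]^+ .$$

#### 2.2.4 Performance Metric

A vector $r$ is *sustainable* if $\bar zs(r)\le1$. Let $\mathcal C_P$ be the set of sequences $\rho=(\rho_1,\dots,\rho_I)$ of sustainable vectors in $\mathcal R^K$ with at most $P$ constant pieces. Let $Q(\rho)$ be the QoE of $\rho$, downloaded without waiting, on the same capacities and FoVs. The regret is

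$$\mathrm{Reg}_{I,P}=\mathbb E\Big[\max_{\rho\in\mathcal C_P}Q(\rho)-Q\Big].$$

Every $\rho\in\mathcal C_P$ is feasible offline. Hence, our lower bounds also apply to the gap from the offline optimum of this model.

## 3 Online Algorithm Design

We first reduce the problem to per-segment rewards. We then give the deterministic and the randomized algorithm. Neither needs to know $\bar z$. In this section, $n=I/P\ge2$, and $C$ denotes constants that depend only on $K$, $\mathcal R$, $u$, $z_{\max}$, and the loss coefficients.

### 3.1 Per-Segment Problem

Let $\hat z_i=(z_1+\dots+z_i)/i$ and $\mu_0=\mu_1$. Define

$$g_i(r)=u(\mu_i(r))-l^{\rm A}A_i(r)-l^{\rm E}[\mu_{i-1}(r)-\mu_i(r)]^+-l^{\rm RB}[\hat z_is(r)-1]^+ .$$

This function is concave and $C$-Lipschitz. It is known once segment $i$ has been played.

For an integer $B\ge1$, a player *uses cap $B$* if

$$w_i=[b_{i-1}+1-B-z_is(r_i)]^+ .$$

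Then $b_i\le B$, so $g_1,\dots,g_{i-B-1}$ are known when $r_i$ is selected.

**Lemma 1 (Reduction).** *If the player uses a cap $B$ determined by $U$, then*

$$\mathrm{Reg}_{I,P}\le\mathbb E\max_{\rho\in\mathcal C_P}\sum_i\big(g_i(\rho_i)-g_i(r_i)\big)+C\,\mathbb E\Big[\frac IB+B+\sum_{i\ge2}\|r_i-r_{i-1}\|\Big]+C(P+\sqrt I).$$

*Proof.* We first bound the rebuffering, conditionally on $U$. Let

$$a_i=B+1-b_i\in[1,B],\qquad a_i'=a_{i-1}+z_is(r_i)-1\ge0 .$$

By (1), $a_i$ is the point of $[1,B]$ nearest to $a_i'$, and $\sigma_i=[a_i'-B]^+$. Hence, $a_i^2+2B\sigma_i\le(a_i')^2+1$. By (F1),

$$\mathbb E(a_i')^2\le\mathbb Ea_{i-1}^2+2B\,\mathbb E[\bar zs(r_i)-1]^++C .$$

Summing over $i$ gives

$$\sum_i\mathbb E\big(\sigma_i-[\bar zs(r_i)-1]^+\big)\le B/2+CI/B. \tag{2}$$

Next, the definitions of $Q$ and $g_i$ show that every schedule satisfies

$$\Big|Q-\sum_ig_i(r_i)+l^{\rm RB}\sum_i\big(\sigma_i-[\bar zs(r_i)-1]^+\big)\Big|\le C\sum_{i\ge2}\|r_i-r_{i-1}\|+C\sum_i|\hat z_i-\bar z|. \tag{3}$$

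For $\rho\in\mathcal C_P$, this yields $Q(\rho)\le\sum_ig_i(\rho_i)+CP+C\sum_i|\hat z_i-\bar z|$. For the player, we combine (3) with (2). Finally, $\sum_i\mathbb E|\hat z_i-\bar z|\le C\sqrt I$. ∎

### 3.2 Deterministic Algorithm

We run projected gradient ascent [13] with a lag. Fix $x_1\in\mathcal X$, let $x_t=x_1$ for $t\le1$, and set

$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+\eta\nabla g_t(x_t)\big),\qquad t\ge1,$$

where $\nabla g_t$ is a supergradient of norm at most $C$. The player uses cap $B$ and selects $r_i=x_{i-B}$.

**Theorem 1 (Deterministic Upper Bound).** *In the model of Section 2, let $n=I/P\ge2$, $B=\lceil n^{1/3}\rceil$, and $\eta=n^{-2/3}$. Then $\mathrm{Reg}_{I,P}\le CP^{1/3}I^{2/3}$ for every user.*

*Proof.* For $a\in\mathcal X$, concavity and the nonexpansiveness of the projection give

$$g_t(a)-g_t(x_t)\le\frac{\|x_t-a\|^2-\|x_{t+1}-a\|^2}{2\eta}+C\eta .$$

Summing over each piece of $\rho$ gives $\sum_t(g_t(\rho_t)-g_t(x_t))\le C(P/\eta+\eta I)$. In addition, $\|x_i-r_i\|\le C\eta B$ and $\|r_i-r_{i-1}\|\le C\eta$. By Lemma 1,

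$$\mathrm{Reg}_{I,P}\le C\big(P/\eta+\eta BI+I/B+B+P+\sqrt I\big)\le CPn^{2/3}.\qquad\blacksquare$$

The same proof gives $O(\sqrt{PI})$, with $\eta=n^{-1/2}$, if either difficulty is removed. If the capacity is constant, we take $B=1$. The left side of (2) is then zero, so the term $I/B$ disappears. If each FoV is revealed upon download, we take $r_i=x_i$ and $B=\lceil\sqrt I\rceil$.

### 3.3 Randomized Algorithm

The term $\eta BI$ above is the cost of following an old iterate. We remove it by drawing the cap at random. A rarely drawn small cap makes a large correction, which cancels on average the error made under the larger caps. This resembles the randomized debiasing of Rhee and Glynn [16]. Here, however, each level must be a probability distribution, must be computable from delayed feedback, and must change slowly.

Let $N=|\mathcal R|^K$. Choose the integer $J\ge0$ with $2^J\le\sqrt{n\ln n}<2^{J+1}$, and set

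$$\eta=\frac1{2^{J+2}-2},\qquad \pi_j=2^{j+1}\eta,\quad j=0,\dots,J .$$

The values $\pi_j$ sum to one.

#### 3.3.1 Reference Learner

We use exponential weights with the projection of Herbster and Warmuth [14]. For $a\in\mathcal R^K$, let

$$f_t(a)=\Big(\max_{a'\in\mathcal R^K}g_t(a')-g_t(a)\Big)\Big/G,$$

where the constant $G$ ensures that $f_t\in[0,1]$. Let $p_t$ be uniform on $\mathcal R^K$ for $t\le1$. For $t\ge1$, set

$$p_{t+1}(a)=\max\Big\{\frac1{2N},\ \xi_tp_t(a)e^{-\eta f_t(a)}\Big\}, \tag{4}$$

where $\xi_t\ge1$ makes the entries sum to one. Such a value exists because the sum is continuous and unbounded in $\xi_t$, and is at most one at $\xi_t=1$. It follows that, for all $t$,

$$p_{t+1}\ge e^{-\eta}p_t,\qquad\|p_{t+1}-p_t\|_1\le2\eta. \tag{5}$$

Vector inequalities, positive parts, and subtraction of scalars are entrywise. The reference distribution is $\bar p_t=2p_t-1/N$.

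#### 3.3.2 RB360 Algorithm

For each segment $i$ and level $j$, define

$$m_{i,j}=\Big[2e^{-\eta(2^j-1)}p_{i-2^j}-1/N\Big]^+ .$$

This is a lower bound on $\bar p_{i-1}$ that a player with cap $2^j$ can compute. Starting from $S_{i,J+1}=0$, define for $j=J,\dots,0$

$$y_{i,j}=\frac{m_{i,j}-S_{i,j+1}}{\|m_{i,j}-S_{i,j+1}\|_1},\qquad S_{i,j}=S_{i,j+1}+\pi_jy_{i,j}. \tag{6}$$

**Algorithm 1: Random Buffer Algorithm (RB360)**

1. Draw a level $j$ with probability $\pi_j$, and use cap $2^j$ throughout.
2. Draw $r_1$ from $y_{1,j}$.
3. For $i\ge2$, keep $r_i=r_{i-1}$ with probability $\min\{1,\,y_{i,j}(r_{i-1})/y_{i-1,j}(r_{i-1})\}$. Otherwise, draw $r_i$ with probabilities proportional to $[y_{i,j}-y_{i-1,j}]^+$.

Step 3 is the maximal coupling. Lazy resampling of this kind is used to limit switching in [15].

### 3.4 Performance Analysis

**Lemma 2 (Reference Regret).** *Every $\rho\in\mathcal C_P$ satisfies*

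$$\sum_t\big(\langle\bar p_{t-1},f_t\rangle-f_t(\rho_t)\big)\le\frac{2P\ln(2N)}\eta+8\eta I .$$

*Proof.* Consider a piece on which $\rho_t=a$. Let $\mathbf 1_a$ be the point mass at $a$, and let $p^*=(\mathbf 1_a+1/N)/2$. By (4),

$$\ln(p_{t+1}/p_t)=\ln\xi_t-\eta f_t+\psi_t,$$

where $\psi_t\ge0$ vanishes except at entries with $p_{t+1}=1/(2N)\le p^*$. Therefore,

$$\eta\langle p_{t+1}-p^*,f_t\rangle\le\langle p^*-p_{t+1},\ln(p_{t+1}/p_t)\rangle\le\langle p^*,\ln p_{t+1}-\ln p_t\rangle .$$

The second step uses the nonnegativity of relative entropy. The right side sums to at most $\ln(2N)$ over the piece. The claim follows from $\bar p_{t-1}-\mathbf 1_a=2(p_{t-1}-p^*)$ and $\|p_{t+1}-p_{t-1}\|_1\le4\eta$. ∎

**Lemma 3 (Exact Simulation).** *The vectors in (6) are well defined and have the following properties.*

- *(A) $y_{i,j}$ is a probability vector determined by $g_1,\dots,g_{i-2^j-1}$.*
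- *(B) $\sum_j\pi_jy_{i,j}=\bar p_{i-1}$.*
- *(C) $\pi_j\|y_{i+1,j}-y_{i,j}\|_1\le16\eta$.*

*Proof.* By (5), $m_{i,j+1}\le m_{i,j}$. Moreover,

$$\|m_{i,j}\|_1\ge2e^{-\eta(2^j-1)}-1\ge1-2\eta(2^j-1)=\sum_{j'\ge j}\pi_{j'} .$$

*Proof for Statements (A) and (B):* We use downward induction on $j$. Suppose that $0\le S_{i,j+1}\le m_{i,j}$ and $\|S_{i,j+1}\|_1=\sum_{j'>j}\pi_{j'}$, which holds for $j=J$. The denominator $D$ in (6) is then at least $\pi_j$, so $y_{i,j}$ is a probability vector. With $\tau=\pi_j/D\in(0,1]$,

$$S_{i,j}=(1-\tau)S_{i,j+1}+\tau m_{i,j}\le m_{i,j}. \tag{7}$$

This continues the induction. The vector $y_{i,j}$ uses only $p_t$ with $t\le i-2^j$, which proves (A). Finally, $S_{i,0}\le m_{i,0}=\bar p_{i-1}$, and both sides have mass one. This proves (B).

*Proof for Statement (C):* We drop the index $i$ and use primes for segment $i+1$. By (5), $\|m_j'-m_j\|_1\le4\eta$. Since $D=\|m_j\|_1-\sum_{j'>j}\pi_{j'}$, we also have $|D'-D|\le4\eta$. From (7),

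$$S_j'-S_j=(1-\tau')(S_{j+1}'-S_{j+1})+\tau'(m_j'-m_j)+(\tau'-\tau)(m_j-S_{j+1}).$$

The last term has norm $|\tau'-\tau|D=\tau'|D-D'|\le4\eta\tau'$. Hence,

$$\|S_j'-S_j\|_1\le(1-\tau')\|S_{j+1}'-S_{j+1}\|_1+8\eta\tau' .$$

By induction, $\|S_j'-S_j\|_1\le8\eta$ for all $j$. Now (C) follows from $\pi_jy_j=S_j-S_{j+1}$. ∎

**Theorem 2 (Randomized Upper Bound).** *In the model of Section 2 with $I/P\ge2$, Algorithm 1 selects only vectors in $\mathcal R^K$ and satisfies $\mathrm{Reg}_{I,P}\le C\sqrt{PI\ln(I/P)}$ for every user.*

*Proof.* By Lemma 3(A), the algorithm uses only available feedback. Condition on $(W,z)$. This fixes all $g_i$ and $y_{i,j}$ and leaves the law of $U$ unchanged.

Given the level $j$, the decision $r_i$ has law $y_{i,j}$, and it differs from $r_{i-1}$ with probability $\frac12\|y_{i,j}-y_{i-1,j}\|_1$. After averaging over $j$, Lemma 3 shows that $r_i$ has law $\bar p_{i-1}$ and that the expected number of changes is at most $8\eta(J+1)I$. In addition, $\mathbb E[1/B]=2\eta(J+1)$ and $B\le1/\eta$. Lemmas 1 and 2 give

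$$\mathrm{Reg}_{I,P}\le C\big(P/\eta+\eta(J+1)I+P+\sqrt I\big).$$

The claim follows from $\sqrt{n\ln n}\le1/\eta\le4\sqrt{n\ln n}$ and $J+1\le C\ln n$. ∎

## 4 Performance Limits

We now show that neither rate can be improved. We first describe the instance and the user. We then prove three lemmas and combine them.

### 4.1 Hard Instance

Let $K=4$, $\mathcal R=\{1,2\}$, $u(\mu)=\min\{\mu,3\}$, $l^{\rm RB}=5$, and $l^{\rm A}=l^{\rm E}=0$. Let $z_i$ be uniform on $\{0.1,0.3\}$. A vector is then sustainable exactly when its size is at most $5$. We use three FoVs, with the following law $\nu$ and signs $\chi$.

| FoV | $\omega$ | $\nu$ | $\chi$ |
|---|---|---|---|
| Left | $(1,1,0,0)$ | $1/4$ | $+1$ |
| Center | $(0,1,1,0)$ | $1/2$ | $0$ |
| Right | $(0,0,1,1)$ | $1/4$ | $-1$ |

Let $h_i=s(r_i)-5$. The buffer update (1) becomes

$$b_i=b_{i-1}+\zeta_i+c_i,\qquad\zeta_i=1-5z_i,\qquad c_i=\sigma_i-w_i-z_ih_i. \tag{8}$$

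The noise $\zeta_i$ is uniform on $\{\pm\frac12\}$, and we call $c_i$ the *control*.

Let $\bar q(r)=\mathbb E_{\omega\sim\nu}\,u(\langle\omega,r\rangle)$. The *prediction gain* of segment $i$ is $\gamma_i=u(\mu_i(r_i))-\bar q(r_i)$. All utilities lie in $[2,3]$, so $\gamma_i\le1$.

### 4.2 User Construction

Fix an algorithm. As in [6], the user repeats a random FoV over a block of segments. In our construction, a block has a random length and ends early once the player is too likely to have seen its first FoV.

Divide the segments into $P$ consecutive *periods* of length $\lfloor I/P\rfloor$ or $\lceil I/P\rceil$. In this section, $n\ge2^{15}$ is the length of the period under consideration. Its parameters are:

- a set $\mathcal L$ of integer lengths in $[2,n^{1/3}]$;
- probabilities $\lambda_L$ with $\sum_{L\in\mathcal L}\lambda_LL\le1/4$;
- thresholds $\theta_L\in[0,1)$.

We also set $\lambda_1=1-\sum_{L\in\mathcal L}\lambda_L$ and $\theta_1=0$. The seed $W$ consists of independent variables $L_j\sim\lambda$ and $X_j\sim\nu$ for every segment $j$.

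For $j\le i$, define the *exposure*

$$e_{j,i}=\mathbb P_U(v_{i-1}\ge j),$$

where the capacities and FoVs are held fixed. By (F2), it depends only on $z_1,\dots,z_{i-1}$ and $\omega_1,\dots,\omega_{j-1}$. It is nondecreasing in $i$, and $e_{j,j}=0$.

The first block starts at the first segment of the period. A block starting at $j$ consists of the segments $i$ of the period with

$$j\le i<j+L_j\qquad\text{and}\qquad e_{j,i}\le\theta_{L_j}.$$

These segments have FoV $X_j$, and the next block starts immediately afterward. Thus $\omega_i$ is determined by $W$ and $z_1,\dots,z_{i-1}$, so this is a valid user.

Let $\Lambda_j\le L_j$ be the length of the block starting at $j$, with $\Lambda_j=0$ if none starts there. Let $\mathcal F_j$ be generated by $z$ and $(L_t,X_t)_{t<j}$. The construction has three properties:

- the exposures $e_{j,i}$ and the event that a block starts at $j$ are $\mathcal F_j$-measurable;
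- $\Lambda_j$ is determined by $\mathcal F_j$ and $L_j$;
- $X_j$ is independent of $(\mathcal F_j,L_j,U)$.

In particular, each $\omega_i$ has law $\nu$. With sums taken over the period, its *imbalance* is

$$M=\sum_i\chi(\omega_i)=\sum_j\Lambda_j\chi(X_j).$$

We call $L\in\mathcal L$ *hidden* if

$$\mathbb E\,\#\{j:\ j\text{ and }j+L-1\text{ lie in the period, and }e_{j,j+L-1}>\theta_L\}\le n/4,$$

and *exposed* otherwise. Hidden lengths will create imbalance, from which the benchmark profits. Exposed lengths will force the player to pay for control.

### 4.3 Bounds for Each Period

**Lemma 4 (Regret Decomposition).** *For each period, let*

$$\Phi=\frac12\mathbb E|M|+\frac12\sum_i\mathbb E|c_i|-n\sum_{L\in\mathcal L}\lambda_LL\theta_L,$$

*where $i$ ranges over the period. Then $\mathrm{Reg}_{I,P}\ge\sum_{\rm periods}\Phi-5\sqrt I$.*

*Proof.* We bound the benchmark, the player, and the prediction gain in turn.

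*Benchmark:* The sustainable vectors $(1,2,1,1)$ and $(1,1,2,1)$ have utilities $3-|\chi|/2+\chi/2$ and $3-|\chi|/2-\chi/2$. Since $\mathbb E|\chi(\omega_i)|=1/2$, the better of the two has expected utility $11n/4+\mathbb E|M|/2$ over a period.

Both vectors have size $5$. By (1), any schedule composed of them, without waiting, has total rebuffering $\max_{0\le i\le I}(-\zeta_1-\dots-\zeta_i)$. By Doob's $L^2$ inequality, its mean is at most $\sqrt I$. Hence,

$$\mathbb E\max_{\rho\in\mathcal C_P}Q(\rho)\ge\frac{11I}4+\frac12\sum_{\rm periods}\mathbb E|M|-5\sqrt I. \tag{9}$$

*Player:* Let $r\in\mathcal X$ and $h=s(r)-5$. The left and right utilities sum to at most $s(r)$. The center utility is at most $\min\{3,s(r)-2\}$. Therefore,

$$\bar q(r)\le\frac{5+h}4+\frac{3+\min\{0,h\}}2=\frac{11}4+\frac h2-\frac{|h|}4 .$$

Sum (8) over all segments, and use $b_I\ge b_0$ and (F1). This gives $\sum_i\mathbb Eh_i\le5\sum_i\mathbb E(\sigma_i-w_i)$. It follows that

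$$\mathbb EQ\le\frac{11I}4+\sum_i\mathbb E\Big[\gamma_i-\frac52\sigma_i-\frac52w_i-\frac{|h_i|}4\Big]\le\frac{11I}4+\sum_i\mathbb E\Big[\gamma_i-\frac{|c_i|}2\Big], \tag{10}$$

where the last step uses $|c_i|\le\sigma_i+w_i+0.3|h_i|$.

*Prediction gain:* Let $E_{j,i}$ be the event that $i$ belongs to a block starting at $j$. By (F2), the event $E_{j,i}\cap\{v_{i-1}<j\}$ and the value of $r_i$ on it are determined by $(\mathcal F_j,L_j,U)$. Since $X_j$ is independent of these variables, this event contributes zero to $\mathbb E\gamma_i$. Thus,

$$\mathbb E[\gamma_i\mathbf 1_{E_{j,i}}]\le\mathbb P(E_{j,i},\,v_{i-1}\ge j)=\mathbb E[\mathbf 1_{E_{j,i}}e_{j,i}]\le\mathbb E[\mathbf 1_{E_{j,i}}\theta_{L_j}].$$

Summing over $i$ and $j$ in the period bounds its expected prediction gain by $n\sum_L\lambda_LL\theta_L$. Subtracting (10) from (9) completes the proof. ∎

**Lemma 5 (Hidden Lengths).** *Let $V=\sum_{L\in\mathcal L\cup\{1\}}\lambda_LL^2$ and $V_{\rm h}=\sum_{L\text{ hidden}}\lambda_LL^2$. Then*

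$$\mathbb E|M|\ge\frac{\sqrt n\,V_{\rm h}^{3/2}}{46\,V}.$$

*Proof.* Fix a hidden $L$. Call $j$ *good* if a block starts at $j$, segment $j+L-1$ lies in the period, and $e_{j,j+L-1}\le\theta_L$. In expectation, the first condition excludes at most $n\sum_{L'}\lambda_{L'}(L'-1)\le n/4$ indices. The second excludes $L-1\le n/4$, and the third excludes at most $n/4$ more. So at least $n/4$ indices are good in expectation.

Goodness is $\mathcal F_j$-measurable, and hence independent of $L_j$. A good index with $L_j=L$ has $\Lambda_j=L$. Summing over the hidden lengths gives $\sum_j\mathbb E\Lambda_j^2\ge nV_{\rm h}/4$.

The increments $\Lambda_j\chi(X_j)$ are $\mathcal F_{j+1}$-measurable and symmetric given $\mathcal F_j$. Therefore,

$$\mathbb EM^2=\frac12\sum_j\mathbb E\Lambda_j^2\ge\frac{nV_{\rm h}}8 .$$

Their conditional second moments are at most $V$. Their conditional fourth moments are at most $nV^2$, because $L_j^2\le n$ and $V\ge1$. Expanding the fourth power one increment at a time gives

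$$\mathbb EM^4\le\sum_{t=1}^n\big(6(t-1)V^2+nV^2\big)\le4n^2V^2 .$$

By Hölder's inequality, $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}$. The claim follows since $2\cdot8^{3/2}<46$. ∎

Keeping a noisy buffer below $L$ requires control of order $1/L$ per segment. This follows from a drift argument of the kind used for cost and delay tradeoffs in queues, e.g., [12]. Such bounds cannot simply be added over $L$, because one control action may serve several scales. We therefore assign different scales to different quantiles of the buffer.

For $\alpha\in(0,1)$, define

$$b_i^\alpha=\inf\{y:\mathbb P(b_i\le y\mid W,z)\ge\alpha\},\qquad c_i^\alpha=b_i^\alpha-b_{i-1}^\alpha-\zeta_i .$$

Let $H(\alpha)=\sum_i\mathbb E|c_i^\alpha|$, with the sum taken over the period.

**Lemma 6 (Exposed Lengths).** *The following statements hold for each period.*

- *(A) $\sum_i\mathbb E|c_i|\ge\int_0^1H(\alpha)\,d\alpha$.*
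- *(B) If $L$ is exposed, then $H(\alpha)\ge n/(64L)$ for all $\alpha\in(0,\theta_L]$. If the buffer trajectory does not depend on $U$, this bound holds for all $\alpha\in(0,1)$.*

*Proof for Statement (A):* Condition on $(W,z)$, so that $\zeta_i$ is a constant. Let $F$ and $\tilde F$ be the conditional distribution functions of $b_i$ and $b_{i-1}+\zeta_i$. Their quantile functions are $b_i^\alpha$ and $b_{i-1}^\alpha+\zeta_i$. Computing the area between the two graphs in both directions gives

$$\int_0^1|c_i^\alpha|\,d\alpha=\int|F(y)-\tilde F(y)|\,dy\le\mathbb E_U\int\big|\mathbf 1_{\{b_i\le y\}}-\mathbf 1_{\{b_{i-1}+\zeta_i\le y\}}\big|\,dy=\mathbb E_U|c_i| .$$

Taking expectations and summing over $i$ proves (A).

*Proof for Statement (B):* Let $i=j+L-1$. The event $v_{i-1}\ge j$ is the event $b_{i-1}\le L-2$. Hence, $e_{j,i}>\theta_L$ implies $b_{i-1}^\alpha\le L-2$ for $\alpha\le\theta_L$. If the buffer does not depend on $U$, then $e_{j,i}\in\{0,1\}$, and the implication holds for all $\alpha$. Since $L$ is exposed, in either case

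$$\sum_i\mathbb P(b_{i-1}^\alpha\le L-2)>n/4. \tag{11}$$

Let $\varphi(y)=([L-y]^+)^2/(2L)$. On $[0,\infty)$, this function is convex and $1$-Lipschitz, with values in $[0,L/2]$. For $y\ge1$, the quantity $\mathbb E\varphi(y+\zeta_i)-\varphi(y)$ is nonnegative. It equals $1/(8L)$ if $y\le L-2$.

All quantiles are at least one. By (F1), $b_{i-1}^\alpha$ is determined by $(W,z_1,\dots,z_{i-1})$, so it is independent of $\zeta_i$. Therefore,

$$\mathbb E\varphi(b_i^\alpha)-\mathbb E\varphi(b_{i-1}^\alpha)\ge\frac{\mathbb P(b_{i-1}^\alpha\le L-2)}{8L}-\mathbb E|c_i^\alpha| .$$

Summing over the period and using (11) gives $H(\alpha)\ge n/(32L)-L/2$. This is at least $n/(64L)$, because $L^2\le n^{2/3}\le n/32$. ∎

### 4.4 Lower Bounds on the Regret

**Theorem 3 (Lower Bounds).** *There are absolute constants $c>0$ and $n_0$ such that the following holds on the instance of Section 4.1 whenever $I/P\ge n_0$. Users are as in Section 2.1.2, so their FoVs may depend on past capacities.*

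- *(A) For every deterministic algorithm, some user gives $\mathrm{Reg}_{I,P}\ge cP^{1/3}I^{2/3}$. The same holds for every randomized algorithm whose buffer trajectory does not depend on its seed.*
- *(B) For every randomized algorithm, some user gives $\mathrm{Reg}_{I,P}\ge c\sqrt{PI\ln(I/P)}$.*

*Proof.* By Lemma 4, it suffices to show that every period has $\Phi=\Omega(n^{2/3})$ in (A) and $\Phi=\Omega(\sqrt{n\ln n})$ in (B). The term $5\sqrt I\le5P\sqrt{I/P}$ is then absorbed by taking $n_0$ large.

*Proof for Statement (A):* Let $B=\lfloor n^{1/3}\rfloor$, and choose

$$\mathcal L=\{B\},\qquad\lambda_B=\frac1{4B},\qquad\theta_B=0 .$$

The negative term of $\Phi$ vanishes, and $V\le1+B/4\le B/2$. If $B$ is hidden, Lemma 5 gives $\mathbb E|M|\ge\sqrt{nB}/184$. If $B$ is exposed, Lemma 6 gives $\sum_i\mathbb E|c_i|\ge n/(64B)$. In both cases, $\Phi=\Omega(n^{2/3})$.

*Proof for Statement (B):* Let $J=\lfloor\frac13\log_2n\rfloor$, $\kappa=2^{-10}$, $\varepsilon_0=(\kappa/2)^{3/2}/92$, and $\varepsilon=\varepsilon_0/\sqrt{nJ}$. Choose

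$$\mathcal L=\{2,4,\dots,2^J\},\qquad\lambda_L=\kappa/L^2,\qquad\theta_L=\varepsilon L .$$

These parameters meet the requirements of Section 4.2, and $V\le1+\kappa J\le J$. The negative term of $\Phi$ has magnitude

$$n\sum_{L\in\mathcal L}\lambda_LL\theta_L=\kappa\varepsilon nJ=\kappa\varepsilon_0\sqrt{nJ}.$$

Suppose that at least $J/2$ lengths are hidden. Then $V_{\rm h}\ge\kappa J/2$, and Lemma 5 gives $\frac12\mathbb E|M|\ge\varepsilon_0\sqrt{nJ}$.

Otherwise, at least $J/2$ lengths are exposed. The intervals $(\varepsilon L/2,\varepsilon L]$ for $L\in\mathcal L$ are disjoint. By Lemma 6,

$$\frac12\sum_i\mathbb E|c_i|\ge\frac12\sum_{L\text{ exposed}}\frac{\varepsilon L}2\cdot\frac n{64L}\ge\frac{\varepsilon nJ}{512}=2\kappa\varepsilon_0\sqrt{nJ}.$$

In both cases, $\Phi\ge\kappa\varepsilon_0\sqrt{nJ}$. ∎

Theorem 3(A) shows that an algorithm must randomize its buffer to beat the rate $P^{1/3}I^{2/3}$. The second part of the next corollary shows that the buffer must also be hidden from the user.

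**Corollary 1 (Minimax Regret).** *On the instance of Section 4.1 with $I/P\ge n_0$, the minimax regret is $\Theta(P^{1/3}I^{2/3})$ over deterministic algorithms and $\Theta(\sqrt{PI\ln(I/P)})$ over randomized algorithms. If $\omega_i$ may also depend on $b_0,\dots,b_{i-1}$, the minimax regret over randomized algorithms is $\Theta(P^{1/3}I^{2/3})$.*

*Proof.* The first claim combines Theorems 1–3. For the second, use the construction of Theorem 3(A) with $e_{j,i}$ replaced by $\mathbf 1_{\{v_{i-1}\ge j\}}$, which is a function of $b_{i-1}$. Conditionally on $U$, this is exactly the user built for the resulting deterministic algorithm. Averaging over $U$ gives the lower bound. Theorem 1 still gives the upper bound, because the buffer of a deterministic algorithm is already determined by $W$ and the capacities so far. ∎

## 5 Conclusion

We studied the QoE of [1] when the feedback delay is set by the player's own buffer. For bounded i.i.d. per-segment capacities and worst-case FoVs that may depend on the capacities so far, we determined the minimax expected regret against sustainable schedules with $P$ pieces. For $P=1$, it is $\Theta(I^{2/3})$ for deterministic players and $\Theta(\sqrt{I\log I})$ for randomized players. These are worst-case asymptotic statements. The hard instance is critically loaded and has no degradation losses, and we did not optimize the constants.

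Two directions remain open. First, our lower bounds use FoVs that react to past capacities, and we have not determined the optimal rates when the two are independent. Second, RB360 maintains $|\mathcal R|^K$ weights, and its guarantee holds only in expectation, since it occasionally draws a very small cap. It would be useful to know whether its rate can be achieved efficiently and with high probability.
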